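# A Short Convergence Proof, and a Correction, for a Descent Algorithm in Bilevel Traffic Management

Claude

*Autonomous unpublished manuscript*

We give a short proof of convergence for the descent algorithm of Patriksson and Rockafellar (2002) for bilevel traffic management. The assumptions are theirs: continuously differentiable data, bounded and uniformly positive definite scaling matrices, and a bounded initial level set. We show that the iterates are bounded and that every strictly complementary accumulation point is stationary. The proof rests on one inequality, which controls both the search directions and the step lengths near a nonstationary point.

Their theorem also asserts that strict complementarity can be dropped when the step lengths are bounded away from zero. This assertion is false, as we show on a network with two links. Under that step length condition, our proof gives Clarke stationarity of every accumulation point, and stationarity in the original sense wherever the objective function is regular.

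## 1. Introduction

A traffic authority that sets tolls, signal plans, or link capacities must anticipate that travellers will respond by changing their routes. Its decision problem therefore has two levels, with a Wardrop (1952) equilibrium at the lower one. Patriksson and Rockafellar (2002) reduce this problem to the minimization of a locally Lipschitz function over a polyhedron, and apply a descent method adapted from Pang et al. (1991). The method computes no equilibria and needs no monotonicity of the travel costs.

Their main result, Theorem 8, assumes bounded and uniformly positive definite scaling matrices and a bounded initial level set. It makes three assertions:

1. The iterates are bounded.
2. A strictly complementary accumulation point is stationary.
3. If the step lengths are bounded away from zero, then every accumulation point is stationary.

We prove the first two in full. The third cannot be proved as printed, because Example 4 below contradicts it. The published argument for it relies on the statement, in their §4.2, that the objective function is subdifferentially regular, and this need not be so. We prove the third assertion at every accumulation point where regularity does hold. Without regularity, we prove it with Clarke stationarity as the conclusion.

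All of these conclusions come from one argument. Near a point that is not Clarke stationary, the optimal value of the direction-finding problem stays below some $-\varepsilon$. This confines the search directions to an annulus. If the objective is smooth near the point, the same $\varepsilon$ absorbs the linearization error in the line search, so the step lengths stay away from zero. Each visit to a neighborhood of the point then lowers the objective by a fixed amount, which can happen only finitely often.

Section 2 states the model. Section 3 contains the proof, the counterexample, and a comparison with earlier work. Section 4 treats the route flow model.

## 2. The Traffic Management Model

### 2.1. The Minty Reformulation

Let $\mathcal A$ be the set of links of the network. The feasible link flows form the nonempty polyhedron

$$F:=\{\,Vv \mid Wv=d,\ v\ge 0\,\}\subset\Re^{|\mathcal A|}.$$

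Here $v$ collects the commodity flows, $Wv=d$ expresses flow conservation and demand, and $V$ aggregates over the commodities.

The manager chooses a control $\rho$ from a polyhedron $P$, and tolls $\beta\in\Re^{|\mathcal A|}$. The aim is to minimize $\varphi(\rho,\beta,f)$, where the flow $f$ must satisfy the equilibrium condition $-t(\rho,f)-\beta\in N_F(f)$, with $N_F$ the normal cone mapping. The travel cost $t$ and the objective $\varphi$ are continuously differentiable on open sets containing $P\times F$ and $P\times\Re^{|\mathcal A|}\times\Re^{|\mathcal A|}$, respectively.

The equilibrium condition holds precisely when $f=\operatorname{Proj}_F(\hat f)$ and $\beta=f-\hat f-t(\rho,f)$ for some vector $\hat f$. With $x:=(\rho,\hat f)$, substitution gives the problem

[P-$F$]
$$\underset{x\in X:=P\times\Re^{|\mathcal A|}}{\text{minimize}}\quad \Phi(x):=\varphi\big(\rho,\ f-\hat f-t(\rho,f),\ f\big),\qquad\text{where } f=\operatorname{Proj}_F(\hat f).$$

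### 2.2. Stationarity

The projection onto a polyhedron is nonexpansive and piecewise affine (Rockafellar and Wets 1998, Proposition 12.30). Hence $\Phi$ is locally Lipschitz and directionally differentiable on an open set containing $X$. If $L$ is a Lipschitz constant for $\Phi$ near $x$, then the directional derivative $\Phi'(x;\cdot)$ is positively homogeneous and $L$-Lipschitz. In particular, $|\Phi'(x;s)|\le L\|s\|$.

A point $x\in X$ is *stationary* if

$$\Phi'(x;y-x)\ge 0,\qquad y\in X. \tag{1}$$

The vectors $y-x$ generate the tangent cone to $X$ at $x$, so this is the notion used by Patriksson and Rockafellar.

The point is *Clarke stationary* if (1) holds with $\Phi'$ replaced by

$$\Phi^\circ(x;s):=\limsup_{x'\to x,\ \lambda\downarrow 0}\frac{\Phi(x'+\lambda s)-\Phi(x')}{\lambda}.$$

Clearly $\Phi'\le\Phi^\circ$. The function $\Phi^\circ$ is finite, positively homogeneous in $s$, and upper semicontinuous in $(x,s)$ (Clarke 1983, Proposition 2.1.1).

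We call $\Phi$ *regular* at $x$ if $\Phi'(x;\cdot)=\Phi^\circ(x;\cdot)$; for functions such as $\Phi$, this is subdifferential regularity. The two notions of stationarity coincide at a regular point. By the mean value theorem, $\Phi$ is regular at $x$ if it is continuously differentiable near $x$.

## 3. The Algorithm and Its Convergence

### 3.1. Descent Properties

Let $x\in X$, let $B$ be symmetric and positive definite, and let $\sigma\in(0,1)$. The search direction $s$ is a global solution of the problem to

$$\text{minimize}\quad \Phi'(x;s)+s^{\mathrm T}Bs\qquad\text{subject to}\quad x+s\in X. \tag{2}$$

A step length $\ell>0$ is accepted if

$$\Phi(x+\ell s)-\Phi(x)\le-\sigma\ell\, s^{\mathrm T}Bs. \tag{3}$$

This normalization covers both conventions found in Patriksson and Rockafellar (2002). Their algorithm, as displayed, is (2)–(3) with $\sigma/2$ in place of $\sigma$. The version used in their proofs is (2)–(3) with $B/2$ in place of $B$.

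**Lemma 1 (The Iteration Is Well Defined).** *Problem* (2) *has a global solution $s$, and its optimal value is nonpositive. If the value is zero, then $x$ is stationary. If it is negative, then* (3) *holds for all small $\ell>0$.*

**Proof.** The objective of (2) is continuous and coercive, and it vanishes at the origin, which lies in the closed feasible set. This gives the first statement.

If the optimal value is zero, then $\lambda\Phi'(x;y-x)+\lambda^2(y-x)^{\mathrm T}B(y-x)\ge0$ for all $y\in X$ and $\lambda\in(0,1]$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives (1).

If the value is negative, then $\Phi'(x;s)<-\sigma s^{\mathrm T}Bs$, and (3) follows for small $\ell$ from the definition of $\Phi'$. □

### 3.2. The Algorithm

The method is given in Table 1. Its iterates remain in $X$, because $X$ is convex and no step length exceeds one.

**Table 1. The Descent Algorithm**

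| Step | |
|---|---|
| 0. *Initialization* | Take $x^0\in X$ and $\gamma,\sigma\in(0,1)$, and set $\tau:=0$. |
| 1. *Direction* | Choose a symmetric positive definite matrix $B^\tau$, and let $s^\tau$ solve (2) for $(x,B)=(x^\tau,B^\tau)$. Stop if the optimal value is zero. |
| 2. *Line search* | Let $\ell_\tau$ be the largest of $1,\gamma,\gamma^2,\dots$ that satisfies (3). |
| 3. *Update* | Set $x^{\tau+1}:=x^\tau+\ell_\tau s^\tau$, increase $\tau$ by one, and return to Step 1. |

By Lemma 1, the algorithm can stop only at a stationary point. It remains to consider infinite runs.

### 3.3. Convergence Conditions

We use conditions (30)–(32) of Patriksson and Rockafellar (2002). The first two are that, for some $m,M>0$,

$$m\|s\|^2\le s^{\mathrm T}B^\tau s\le M\|s\|^2\qquad\text{for all } s \text{ and } \tau, \tag{4}$$

and that

$$\{\,x\in X\mid \Phi(x)\le\Phi(x^0)\,\}\ \text{ is bounded.} \tag{5}$$

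The third concerns the projection. By the optimality conditions of convex quadratic programming, $f=\operatorname{Proj}_F(\hat f)$ if and only if $f=Vv$ for some pair $(v,\pi)$ with

$$Wv=d,\qquad 0\le v\ \perp\ r:=V^{\mathrm T}(Vv-\hat f)-W^{\mathrm T}\pi\ \ge 0. \tag{6}$$

In network terms, $\pi$ holds the node potentials and $r$ the reduced costs for the link costs $f-\hat f$. We call $\hat f$, and any point $x=(\rho,\hat f)$, *strictly complementary* if some solution of (6) has $v+r>0$ in every component. That is, each link left unused by a commodity has a positive reduced cost for that commodity. Neither $v$ nor $\pi$ is required to be unique.

**Lemma 2 (Smoothness Under Strict Complementarity).** *If $x=(\rho,\hat f)\in X$ is strictly complementary, then $\operatorname{Proj}_F$ is affine near $\hat f$. Consequently, $\Phi$ is continuously differentiable near $x$.*

**Proof.** Take a solution of (6) with $v+r>0$, and let $I:=\{i\mid v_i>0\}$. Given a perturbation $\delta\hat f$, put $\delta r:=V^{\mathrm T}(V\delta v-\delta\hat f)-W^{\mathrm T}\delta\pi$, and consider the linear system

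$$W\delta v=0,\qquad \delta v_i=0\ \ (i\notin I),\qquad \delta r_i=0\ \ (i\in I).$$

These are the Lagrange conditions for minimizing $\frac12\|V\delta v-\delta\hat f\|^2$ over the subspace defined by the first two groups of equations. The system is therefore solvable for every $\delta\hat f$. Solving it for a basis of perturbations gives a solution $(\delta v,\delta\pi)$ that is linear in $\delta\hat f$.

For small $\delta\hat f$, the components of $v+\delta v$ in $I$ and those of $r+\delta r$ outside $I$ stay positive. Thus $(v+\delta v,\pi+\delta\pi)$ solves (6) for $\hat f+\delta\hat f$, and $\operatorname{Proj}_F(\hat f+\delta\hat f)=Vv+V\delta v$. □

### 3.4. Convergence Theorem

**Theorem 3 (Convergence of the Algorithm).** *Assume* (4) *and* (5), *and let the algorithm of Table 1 generate an infinite sequence $\{x^\tau\}$ for* [P-$F$]. *Then $\{x^\tau\}$ is bounded, and each of its accumulation points $x^\infty$ has the following properties.*

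(a) *If $x^\infty$ is strictly complementary, then it is stationary.*

(b) *If $\inf_\tau\ell_\tau>0$, then $x^\infty$ is Clarke stationary. If, in addition, $\Phi$ is regular at $x^\infty$, then $x^\infty$ is stationary.*

**Proof.** The values $\Phi(x^\tau)$ decrease. Hence $\{x^\tau\}$ is bounded by (5), and $\Phi(x^\tau)\ge\Phi(x^\infty)$ for all $\tau$ by continuity. In case (a), Lemma 2 shows that $\Phi$ is regular at $x^\infty$. In both cases it therefore suffices to prove Clarke stationarity.

Suppose instead that $\Phi^\circ(x^\infty;y-x^\infty)<0$ for some $y\in X$. Moving $y$ toward $x^\infty$, we may assume that, for some $\varepsilon>0$,

$$\Phi^\circ(x;y-x)+M\|y-x\|^2<-\varepsilon$$

holds at $x=x^\infty$. By upper semicontinuity, it holds for all $x$ in an open ball $U$ centered at $x^\infty$. We take $U$ so small that $\Phi$ has a Lipschitz constant $L>0$ on it.

Whenever $x^\tau\in U$, comparing $s^\tau$ with the feasible direction $y-x^\tau$ in (2) gives

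$$\Phi'(x^\tau;s^\tau)+(s^\tau)^{\mathrm T}B^\tau s^\tau<-\varepsilon. \tag{7}$$

The left-hand side is at least $-L\|s^\tau\|+m\|s^\tau\|^2$, so

$$\varepsilon/L<\|s^\tau\|<L/m. \tag{8}$$

Next, we bound the step lengths of these iterations from below. In case (b), such a bound is assumed. In case (a), choose $\eta>0$ so that, on the ball of radius $2\eta$ about $x^\infty$, the function $\Phi$ is continuously differentiable and any two of its gradients differ in norm by at most $\varepsilon m/L$. Shrink $U$ to have radius at most $\eta$. If $x^\tau\in U$ and $0<\ell\le\eta m/L$, then (8) keeps the segment from $x^\tau$ to $x^\tau+\ell s^\tau$ in the larger ball. The mean value theorem, (8), and (7) give

$$\Phi(x^\tau+\ell s^\tau)-\Phi(x^\tau)\le\ell\,\big[\Phi'(x^\tau;s^\tau)+\varepsilon\big]<-\ell\,(s^\tau)^{\mathrm T}B^\tau s^\tau .$$

Every such $\ell$ thus satisfies (3), whence $\ell_\tau\ge\min\{1,\gamma\eta m/L\}$.

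In either case, there is an $\bar\ell>0$ with $\ell_\tau\ge\bar\ell$ whenever $x^\tau\in U$. By (3), (4), and (8), each such iteration lowers $\Phi$ by at least $\sigma\bar\ell m\varepsilon^2/L^2$. There are infinitely many of them, so $\Phi(x^\tau)\to-\infty$. This contradicts $\Phi(x^\tau)\ge\Phi(x^\infty)$. □

### 3.5. Regularity Cannot Be Omitted

The following example refutes the last sentence of Theorem 8 in Patriksson and Rockafellar (2002). The travel costs are positive and strongly monotone, and the manager's objective is a convex quadratic function. The iteration transfers to a network the one-dimensional example $\frac12u^2-\max\{-u,0\}$, which Pang et al. (2017) use for difference-of-convex programs.

**Example 4 (Unit Steps and a Nonstationary Limit).** One unit of demand travels on two parallel links, so that $F=\{f\in\Re^2_+\mid f_1+f_2=1\}$. Let $P=\{0\}$, suppress $\rho$, and take

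$$t(f):=(3+f_1,\ 1+f_2),\qquad \varphi(\beta,f):=\tfrac12\|\beta\|^2+f_2 .$$

The manager thus wishes to relieve link 2 while keeping the tolls small. Introduce coordinates $(u,w)$ by

$$\hat f=(0,1)+u\,(1,-1)+(w-\tfrac52)\,(1,1),$$

and write $[u]:=\min\{1,\max\{0,u\}\}$. Then $\operatorname{Proj}_F(\hat f)=([u],1-[u])$ and $\beta=-\hat f-(3,1)$, so

$$\Phi=(u+\tfrac12)^2+w^2+1-[u].$$

This function is coercive, so (5) holds. Moreover,

$$\Phi=\begin{cases}\tfrac54+w^2+u^2, & 0\le u\le1,\\[2pt] \tfrac54+w^2+u^2+u, & u\le0.\end{cases} \tag{9}$$

Let every $B^\tau$ be the identity, so that (4) holds, and let $\gamma,\sigma\in(0,1)$ be arbitrary. At a point $(u,0)$ with $0<u<1$, the objective of (2) is

$$2u\,\delta u+2(\delta u)^2+2(\delta w)^2 .$$

Its unique minimizer is $(\delta u,\delta w)=(-u/2,0)$, with value $-u^2/2<0$ and $s^{\mathrm T}Bs=u^2/2$. The unit step changes $\Phi$ by $-3u^2/4\le-\sigma u^2/2$, and is accepted.

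Starting from $(u,w)=(\frac12,0)$, the algorithm therefore generates $(u_\tau,w_\tau)=(2^{-\tau-1},0)$, with $\ell_\tau=1$ for all $\tau$. The limit is $\hat f^\infty=(-\frac52,-\frac32)$. For the direction $s=(-1,1)$, that is, $(\delta u,\delta w)=(-1,0)$, formula (9) gives

$$\Phi'(x^\infty;s)=-1 .$$

The limit is not stationary. □

At the limit, the flow is $(0,1)$ and the tolls are $(-\frac12,\frac12)$. Both links then cost $\frac52$, although link 1 is unused. Scaling the tolls down would leave the flow unchanged and lower $\varphi$. The algorithm misses this improvement because every iterate has positive flow on both links.

The example also locates the error in the published proof, which uses the inequality $\limsup_\tau\Phi'(x^\tau;s)\le\Phi'(x^\infty;s)$. Here $\Phi'(x^\tau;s)=-2u_\tau\to0$, so that inequality reads $0\le-1$.

### 3.6. Comparison with Previous Work

The proof of Patriksson and Rockafellar (2002) is adapted from Pang et al. (1991); see also Luo et al. (1996). It extracts a subsequence along which the iterates, directions, matrices, and directional derivatives all converge. It then shows that the limiting direction is zero, using the last rejected trial step when the step lengths degenerate. Finally, it passes to the limit in the direction-finding problem.

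Later analyses of related methods also proceed through limits. Bonettini and Prato (2015) treat scaled gradient projection for smooth functions by way of a limit theorem for the Armijo rule (cf. Bertsekas 1999). Kanzow and Mehlitz (2022) treat proximal gradient methods. They show that the steps vanish, then use the rejected trial point to show that the rescaled steps vanish, and then take limits in the optimality conditions.

The proof of Theorem 3 has none of these stages. It takes no limits of directions, matrices, or rejected steps, and it needs no continuity of the solution of (2). Inequality (7) supplies both bounds on the directions as well as the margin in the line search, and cases (a) and (b) differ only in the source of the bound $\bar\ell$.

The underlying principles are classical. Excluding an accumulation point by a locally uniform decrease is the method of Polak (1968, 1997), who also uses the optimal value of a subproblem to measure nonstationarity. Lemma 2 is the usual active set argument of parametric quadratic programming. The role of regularity was anticipated by Poliquin and Qi (1995), who showed that the iteration functions of Pang et al. (1991) exist only for pseudo-regular functions. We are not aware of an earlier report that the third assertion fails for the traffic model.

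## 4. Extensions and Further Research

### 4.1. Route Flows

Our proofs use no property of $V$ and $W$ beyond the nonemptiness of $F$. Take $V$ to be the identity, and let $W$ sum the route flows of each origin-destination pair. Theorem 3 then holds for the route flow problem [P-$H$] of Patriksson and Rockafellar (2002), with (4), (5), and strict complementarity read in route flow space.

Their variant with route generation is also covered. Suppose that (4) holds, that the sets of retained routes are eventually constant, and that every retained route has positive flow at an accumulation point. Then $v>0$ in (6) for the problem restricted to these routes, so the point is strictly complementary for that problem. The proof of Theorem 3(a), which uses (5) only for boundedness, applies to the tail of the sequence. The point is therefore stationary for the restricted problem.

### 4.2. Further Research

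Example 4 shows that stationarity at all degenerate limit points requires a change in the algorithm, and cannot come from a better analysis of it. For a class of difference-of-convex programs, Pang et al. (2017) achieve this by examining the nearly active smooth pieces of the objective. For locally Lipschitz, directionally differentiable objectives that are bounded below, Greenstein and Hallak (2026) achieve it almost surely by adding a random exploration step. A deterministic modification of (2) that takes account of links with nearly zero flow and nearly zero reduced cost, while preserving the network structure, would be worth investigating.

## References

Bertsekas, D. P. 1999. *Nonlinear Programming*, 2nd ed. Athena Scientific, Belmont, MA.

Bonettini, S., M. Prato. 2015. New convergence results for the scaled gradient projection method. *Inverse Problems* **31** 095008.

Clarke, F. H. 1983. *Optimization and Nonsmooth Analysis*. Wiley, New York.

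Greenstein, D., N. Hallak. 2026. Achieving directional-stationarity from a single random direction step. Preprint, arXiv:2605.22045.

Kanzow, C., P. Mehlitz. 2022. Convergence properties of monotone and nonmonotone proximal gradient methods revisited. *J. Optim. Theory Appl.* **195** 624–646.

Luo, Z.-Q., J.-S. Pang, D. Ralph. 1996. *Mathematical Programs with Equilibrium Constraints*. Cambridge University Press, Cambridge, U.K.

Pang, J.-S., S.-P. Han, N. Rangaraj. 1991. Minimization of locally Lipschitzian functions. *SIAM J. Optim.* **1** 57–82.

Pang, J.-S., M. Razaviyayn, A. Alvarado. 2017. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.* **42** 95–118.

Patriksson, M., R. T. Rockafellar. 2002. A mathematical model and descent algorithm for bilevel traffic management. *Transportation Sci.* **36** 271–291.

Polak, E. 1968. On the convergence of optimization algorithms. Memorandum ERL-M256, Electronics Research Laboratory, University of California, Berkeley, CA.

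Polak, E. 1997. *Optimization: Algorithms and Consistent Approximations*. Springer-Verlag, New York.

Poliquin, R., L. Qi. 1995. Iteration functions in some nonsmooth optimization algorithms. *Math. Oper. Res.* **20** 479–496.

Rockafellar, R. T., R. J-B. Wets. 1998. *Variational Analysis*. Springer-Verlag, Berlin, Germany.

Wardrop, J. G. 1952. Some theoretical aspects of road traffic research. *Proc. Inst. Civil Engineers, Part II* 325–378.
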